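\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{Th}[Prop]{Theorem}
\newtheorem{Lem}[Prop]{Lemma}
\newtheorem{Rm}[Prop]{Remark}
\newtheorem{Def}[Prop]{Definition}

\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\cov}{\operatorname{COV}}
\newcommand{\Cut}{\operatorname{Cut}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\g}{\mathfrak g}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Manifold Stability and a Central Limit Theorem for the Mean Geodesic of Shapes in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huckemann (2011) proved a central limit theorem for the first geodesic principal component (GPC) of planar shapes that stay within distance $\pi/4$ of the population GPC. We remove the restrictions on both the support and the dimension. For planar shapes, the theorem holds for every distribution with a unique and nondegenerate GPC. From dimension three on, the space of geodesics has singularities. We show that the GPC of a distribution with a density avoids them, and we prove the central limit theorem for H\"older densities, with an explicit surface term in the Hessian. The geodesic may pass through singular shapes and may cross itself. For these densities, nondegeneracy is necessary and sufficient for the rate $\sqrt n$, and uniqueness and nondegeneracy hold after almost every small perturbation from a suitable finite dimensional family.
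\end{abstract}

\noindent{\it AMS Subject Classification:} Primary 62R30; Secondary 60F05, 53C22

\section{Introduction}

This paper treats the large sample behaviour of the geodesic that fits a sample of landmark shapes best in the least squares sense. This \emph{mean geodesic of shapes}, or first GPC, is defined on each of Kendall's spaces $\Sigma_m^k$ of $k$ landmarks in $\R^m$, see Huckemann, Hotz and Munk (2010). Its asymptotic normality was established by Huckemann (2011, Theorem 2.5) under two restrictions. First, the support of the data must be closer than $\pi/4$ to the population GPC. This excludes all laws of full support, among them Gaussian landmark models. Secondly, $m=2$. As noted in the discussion of that paper, for $m\geq 3$ the geodesics no longer form a manifold.

Later limit theorems for such descriptors take the missing regularity as a hypothesis. Huckemann and Eltzner (2018) include GPCs on $\Sigma_m^k$, given a chart at the population descriptor in which the loss is almost surely twice differentiable. Eltzner and Huckemann (2019) assume a chart, almost sure differentiability of the loss and an expansion of the Fr\'echet function, and leave their verification for GPCs open. We prove all three properties: for $m=2$ for every distribution, and for $m\geq3$ for every H\"older density.

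Much more is known for Fr\'echet means that are points, and we borrow several ideas from that theory. Manifold stability of mean shapes is due to Huckemann (2012). That a minimizer keeps mass away from the kinks of a semiconcave loss is the idea of Le and Barden (2014) and of Lytchak and Huckemann (2025). Central limit theorems with data near the cut locus were obtained by Bhattacharya and Lin (2017) and Hotz, Le and Wood (2024). The latter found a surface term in the Hessian; a term of this kind already occurs for $k$-means in Pollard (1982). Like Eltzner and Huckemann (2019) and Pal (2026), we pass from an expansion to the limit law by the M-estimation theory of van der Vaart (1998). Nakabayashi (2026) allows degenerate Hessians, assuming a chart and a Fr\'echet function of class $C^{1,\alpha}$.

Geodesics present two further difficulties. Their horizontal lifts form a variety that has singular points before any quotient is taken. Moreover, even for a geodesic in the manifold part, the set of pre-shapes lying over it may have conical points and double points, so the loss is a squared distance to a singular set.

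Section \ref{GPC:scn} describes the singular geodesics and states the stability theorem. Section \ref{Asymp:scn} contains the main result, Theorem \ref{clt:th}, and shows that its remaining hypotheses are generic. Section \ref{Disc:scn} discusses what is left open. The two longer proofs are given in the appendices.

\section{The First Geodesic Principal Component in Arbitrary Dimension}\label{GPC:scn}

Throughout, $k>m\geq2$, and $C$ is a positive constant that may change from line to line. We use the following standard facts on semialgebraic sets (Bochnak, Coste and Roy, 1998; Yomdin and Comte, 2004), always representing an angle $t$ by $e^{it}$. Sets defined by first order formulas in semialgebraic data are semialgebraic, and semialgebraic families of nonempty sets have semialgebraic selections. A semialgebraic map is smooth off a subset of lower dimension and does not increase dimension. The dimension of its domain is at most that of its image plus the largest fibre dimension. The $\delta$-neighbourhood of a bounded semialgebraic set of codimension $\nu$ has volume $O(\delta^\nu)$. Finally, if $h_1,h_2$ are continuous semialgebraic functions on a compact semialgebraic set and $h_1$ vanishes wherever $h_2$ does, then $|h_1|\leq C|h_2|^\beta$ for some $\beta>0$ (\L ojasiewicz's inequality).

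\paragraph{Kendall's shape spaces}
Let $V$ be the space of real $m\times(k-1)$ matrices, of dimension $d=m(k-1)$, with $\ip xy=\operatorname{tr}(xy^T)$. Its unit sphere $S$ is the pre-shape sphere, and $\Sigma_m^k=S/SO(m)$. Great circles are invariant under $p\mapsto-p$, so for their study we may replace $SO(m)$ by
$$G=\{\pm g:g\in SO(m)\}\,.$$
This is $SO(m)$ for even $m$ and $O(m)$ for odd $m$. Its Lie algebra $\g$ consists of the skew symmetric matrices.

\paragraph{The space of geodesics}
For $P=(x,v)\in V^2$ put $\gamma_P(t)=x\cos t+v\sin t$. The set of \emph{pre-geodesics} is
$$O^H=\{(x,v)\in S\times S:\ \ip xv=0,\ xv^T=vx^T\}\,.$$
The last condition is horizontality, $v\perp\g x$. The group $G$ acts by $(x,v)\mapsto(gx,gv)$, and $O(2)$ acts by the reparametrizations $t\mapsto\pm t+t_1$. The space of generalized geodesics of $\Sigma_m^k$ is the compact quotient $\Gamma=O^H/(G\times O(2))$. We often shift time so that a given instant becomes $t=0$.

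\begin{Lem}\label{basic:lem}
Let $P=(x,v)\in O^H$.
\begin{enumerate}
\item[(i)] For all $g\in G$ and $s,u\in\R$,
$$\|g\gamma_P(s+u)-\gamma_P(s-u)\|^2=\cos^2u\,\|(g-I)\gamma_P(s)\|^2+\sin^2u\,\|(g+I)\dot\gamma_P(s)\|^2.$$
\item[(ii)] For every $t_0$, all $t$ near $t_0$ and all row vectors $\lambda\in\R^m$,
$$|t-t_0|\,(|\lambda x|+|\lambda v|)\leq C\,|\lambda\gamma_P(t)|\,.$$
Hence, for all but finitely many $t$ modulo $\pi$, the column space of $\gamma_P(t)$ contains those of $x$ and $v$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) Take $s=0$. The difference equals $\cos u\,(g-I)x+\sin u\,(g+I)v$, and $\ip{(g-I)x}{(g+I)v}=\ip{(g-g^T)x}{v}=0$ because $g-g^T\in\g$.

(ii) Take $t_0=0$ and write $\lambda=\lambda_0+\lambda_1$ with $\lambda_0x=0$ and $|\lambda_1|\leq C|\lambda x|$. In
$$\lambda\gamma_P(t)=\lambda x\cos t+\lambda_0v\sin t+\lambda_1v\sin t$$
the first two terms are orthogonal, since $\lambda_0vx^T=\lambda_0xv^T=0$. The third has norm at most $C|t||\lambda x|$. Thus $|\lambda x|+|t||\lambda_0v|\leq C|\lambda\gamma_P(t)|$ for small $t$, which gives the claim.
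\end{proof}

\begin{Def}\label{sing:def}
A pre-geodesic $P=(x,v)$ and its class in $\Gamma$ are \emph{singular} if
\begin{enumerate}
\item[(a)] some $g\in G\setminus\{I\}$ fixes both $x$ and $v$, or
\item[(b)] $g\gamma_P(s)=\gamma_P(s)$ and $g\dot\gamma_P(s)=-\dot\gamma_P(s)$ for some $g\in G$ and $s\in\R$.
\end{enumerate}
Otherwise they are \emph{regular}. The set of regular classes is denoted by $\Gamma^*$.
\end{Def}

A geodesic of type (a) consists of configurations in a fixed proper subspace of $\R^m$. One of type (b) turns around and retraces itself. For $m=2$ neither occurs, as no nontrivial planar rotation fixes a pre-shape.

\begin{Prop}\label{manifold:prop}
$\Gamma^*$ is open in $\Gamma$ and is a smooth manifold of dimension
$$D=2m(k-1)-m(m-1)-4\,.$$
\end{Prop}

\begin{proof}
An element of the isotropy group of $P$ gives an identity $g\gamma_P(\pm t+t_1)\equiv\gamma_P(t)$. The minus sign yields (b) at $s=t_1/2$. The plus sign with $t_1\notin\pi\mathbb Z$ yields (b) by Lemma \ref{basic:lem}(i). In the remaining case $g$ or $-g$ fixes $x$ and $v$. Conversely, (a) and (b) provide isotropy elements other than $\pm(I,I)$. So $P$ is regular if and only if its isotropy group is $\{\pm(I,I)\}$. By the slice theorem this is an open condition.

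The gradients of the equations defining $O^H$ are, up to factors,
\begin{equation}\label{normals:eq}
(x,0),\quad(0,v),\quad(v,x),\quad(-\xi v,\xi x)\quad(\xi\in\g)\,.
\end{equation}
The four kinds are mutually orthogonal, and at a regular $P$ the last vanishes only for $\xi=0$. Hence the regular pre-geodesics form a manifold of dimension $2d-3-\dim G$. On it the compact group $(G\times O(2))/\{\pm(I,I)\}$ acts freely.
\end{proof}

\paragraph{Distance from shapes to geodesics}
The linear maps
$$\kappa_{g,t}:V^2\to V,\qquad P\mapsto g\gamma_P(t)\qquad(g\in G,\ t\in\R)$$
have operator norm one. They form a compact manifold $K$, namely $G\times\R/2\pi\mathbb Z$ with $(g,t)$ and $(-g,t+\pi)$ identified. For $p\in V$ and $P\in V^2$ let
$$c(p,P)=\max_{\kappa\in K}\ip p{\kappa P}\,.$$
This function is convex and $\|p\|$-Lipschitz in $P$. We call a $\kappa$ attaining the maximum a \emph{maximizer} for $p$. It is \emph{nondegenerate} if the Hessian on $K$ is negative definite there. If $\kappa_{g,t}$ is a maximizer, then
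\begin{equation}\label{crit:eq}
p\perp gT_t\,,\qquad\mbox{where }T_t=\g\gamma_P(t)+\R\dot\gamma_P(t)\,.
\end{equation}

For $p\in S$ and $\gamma=[P]\in\Gamma$, the intrinsic distance from the shape of $p$ to $\gamma$ is $\rho(p,\gamma)=\arccos c(p,P)\in[0,\pi/2]$. Thus $\rho^2=\ell(c)$ with $\ell=\arccos^2$. The function $\ell$ is smooth on $[0,1]$, being the inverse of $y\mapsto\cos\sqrt y$, and
$$w(p):=-\ell'(c(p,P))=2\rho/\sin\rho\in[2,\pi]\,.$$
The \emph{cut locus} $\Cut(\gamma)$ is the complement in $S$ of the set of points whose maximizer is unique and nondegenerate. By the implicit function theorem it is closed, and $c$ is smooth near $(p,P)$ for $p\in S\setminus\Cut(\gamma)$.

\paragraph{The mean geodesic of shapes}
Let $X,X_1,X_2,\ldots$ be i.i.d.\ random pre-shapes. Densities refer to the surface measure of $S$.

\begin{Def}
The \emph{population} and \emph{sample GPCs} are the minimizers on $\Gamma$ of
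$$F(\gamma)=\E\rho(X,\gamma)^2\quad\mbox{and}\quad F_n(\gamma)=\frac1n\sum_{j=1}^n\rho(X_j,\gamma)^2\,,$$
respectively. We call $X$ \emph{spread} if its law is not carried by a semialgebraic subset of $S$ of dimension less than $\dim S$.
\end{Def}

Every law with a nonzero absolutely continuous part is spread.

Minimality will be used through the next lemma. Call $U\in V^2$ \emph{admissible} at $P\in O^H$ if $P\pm\epsilon U$ have distance $O(\epsilon^2)$ from $O^H$ as $\epsilon\downarrow0$. At a regular $P$ these are the tangent vectors of $O^H$. Put
$$\Delta_\epsilon(p,U)=c(p,P+\epsilon U)+c(p,P-\epsilon U)-2c(p,P)\geq0\,.$$

\begin{Lem}\label{key:lem}
If $[P]$ is a population GPC and $U$ is admissible at $P$, then $\E\Delta_\epsilon(X,U)=O(\epsilon^2)$. Almost surely, $\ip X{\kappa U}$ has the same value for all maximizers $\kappa$ for $X$.
\end{Lem}

\begin{proof}
Choose $P_\pm=P\pm\epsilon U+O(\epsilon^2)$ in $O^H$. Taylor's formula for $\ell$ gives
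$$0\leq F([P_+])+F([P_-])-2F([P])=-\E\big(w(X)\Delta_\epsilon(X,U)\big)+O(\epsilon^2)\,.$$
This proves the first claim. The second follows because $\Delta_\epsilon(p,U)\geq\epsilon\ip p{(\kappa-\kappa')U}$ for any two maximizers $\kappa,\kappa'$.
\end{proof}

The following theorem is proved in Appendix \ref{stab:app}.

\begin{Th}[Manifold stability for the mean geodesic]\label{stab:th}
If $X$ is spread, every population GPC is regular. If $X$ has a density, then almost surely every sample GPC is regular for all $n\geq2m(k-1)$.
\end{Th}

\section{Asymptotics Without a Support Condition}\label{Asymp:scn}

Let $\gamma^*=[P]$ be a population GPC. We assume one of the following.
\begin{enumerate}
\item[(H1)] $m=2$, and the law of $X$ is arbitrary.
\item[(H2)] $\gamma^*$ is regular, and on some neighbourhood of $\Cut(\gamma^*)$ the law of $X$ has a H\"older continuous density $f$, of any positive exponent.
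\end{enumerate}
By Theorem \ref{stab:th}, (H2) holds whenever $X$ has a H\"older density on $S$.

Let $\theta=\phi(\gamma)\in\R^D$ be a smooth chart with $\phi(\gamma^*)=0$, extended by zero outside its domain, and let $P(\theta)\in O^H$ be a smooth lift with $P(0)=P$. Denote by $\mathcal M$ the set of $p\in S$ that have exactly two maximizers $\kappa_1,\kappa_2$, both nondegenerate, with $\kappa_1P\neq\kappa_2P$. We shall see that it is a hypersurface of $S$, possibly empty. With $b(p)=\grad_\theta\ip p{(\kappa_1-\kappa_2)P(\theta)}|_{\theta=0}$ and the Hausdorff measure $\mathcal H^{d-2}$ define
$$J=\int_{\mathcal M}\frac{b(p)\,b(p)^T}{\|\kappa_1P-\kappa_2P\|}\,w(p)f(p)\,d\mathcal H^{d-2}(p)\,.$$
For $m=2$ the set $\mathcal M$ is empty and $J=0$. The next theorem is proved in Appendix \ref{exp:app}.

\begin{Th}\label{exp:th}
Under (H1) or (H2), $\Cut(\gamma^*)$ has probability zero, the Hessian $\Hess_\theta\rho(X,\gamma^*)^2$ is integrable, $J$ is finite, $\E\grad_\theta\rho(X,\gamma^*)^2=0$, and
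$$F(\phi^{-1}(\theta))=F(\gamma^*)+\tfrac12\theta^TA\theta+o(|\theta|^2)\,,\qquad A=\E\big(\Hess_\theta\rho(X,\gamma^*)^2\big)-J\,.$$
\end{Th}

\begin{Th}[Asymptotics for the mean geodesic in every dimension]\label{clt:th}
Suppose that the population GPC $\gamma^*$ is unique, and that $m=2$, or $X$ has a H\"older density, or more generally (H2) holds. Let $\gamma_n$ be a measurable selection of sample GPCs and $\Sigma=\cov\big(\grad_\theta\rho(X,\gamma^*)^2\big)$. Then $\gamma_n\to\gamma^*\in\Gamma^*$ almost surely, and the following hold.
\begin{enumerate}
\item[(i)] If $A$ is invertible, then
$$A\sqrt n\,\phi(\gamma_n)\to\mathcal N(0,\Sigma)\quad\mbox{in distribution}.$$
\item[(ii)] If $X$ is spread, then $\Sigma$ is invertible. If in addition $A$ is singular, then $\sqrt n\,|\phi(\gamma_n)|\to\infty$ in probability.
\end{enumerate}
\end{Th}

\begin{proof}
Consistency is standard (Huckemann, 2011, Appendix A): $\rho^2$ is continuous on the compact space $S\times\Gamma$, so $F_n\to F$ uniformly almost surely.

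In the chart, the loss is Lipschitz near $\theta=0$ with a deterministic constant. By Theorem \ref{exp:th} it is almost surely differentiable at $0$, and its expectation has a second order expansion there. Put $Z_n=n^{-1/2}\sum_j\grad_\theta\rho(X_j,\gamma^*)^2$, so that $Z_n\to\mathcal N(0,\Sigma)$. Under these three conditions, van der Vaart (1998, Theorem 5.23) shows that a consistent minimizer satisfies $\sqrt n\,\phi(\gamma_n)=-A^{-1}Z_n+o_P(1)$ if $A$ is invertible. This is (i).

Invertibility of $\Sigma$ follows from Lemma \ref{score:lem}. Under the same three conditions, van der Vaart (1998, Lemma 19.31) gives, for any $A$ and any $h_n=O_P(1)$,
$$n\Big(F_n\big(\phi^{-1}(h_n/\sqrt n)\big)-F_n(\gamma^*)\Big)=h_n^TZ_n+\tfrac12h_n^TAh_n+o_P(1)\,.$$
Let $0\neq e\in\ker A$ and $L>0$. Put $h_n=\sqrt n\,\phi(\gamma_n)$ on the event that $\gamma_n$ lies in the chart and this vector has norm at most $L$, and $h_n=0$ otherwise. Comparing $h_n$ with $h_n\pm e$ shows that $|e^TZ_n|\leq o_P(1)$ on this event. As $e^T\Sigma e>0$, its probability tends to zero.
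\end{proof}

\begin{Rm}
For $m=2$ we have $D=4k-10$, and $A$ and $\Sigma$ are the matrices of Huckemann (2011, Theorem 2.5). So the support condition of that theorem can be deleted without replacement. Its statement does not mention invertibility of $A$. For spread $X$, however, its conclusion forces it, because $\Sigma$ is invertible and $A\sqrt n\,\phi(\gamma_n)$ lies in the range of $A$.
\end{Rm}

\paragraph{Uniqueness and nondegeneracy of the first GPC}
Uniqueness can fail, for instance by symmetry. Such failures, and singularity of $A$, disappear under small perturbations.

\begin{Prop}\label{generic:prop}
For every H\"older density $f$ on $S$ there are smooth densities $f_1,\ldots,f_r$ such that, for Lebesgue almost every sufficiently small $a\in(0,\infty)^r$, the density proportional to $f+\sum a_jf_j$ has a unique GPC with invertible $A$.
\end{Prop}

\begin{proof}
By Theorem \ref{stab:th} the set of GPCs of $f$ has a compact neighbourhood $\Gamma_0\subset\Gamma^*$. For a smooth density $h$ let $\Phi_h(\gamma)=\int_S\rho(p,\gamma)^2h(p)\,dp$. At each regular $P$ the maximizer is unique for almost every $p$, by Lemma \ref{B:lem}. At such $p$ the maximizers depend continuously on $P$, so dominated convergence shows that $\Phi_h$ is $C^1$ on $\Gamma^*$. By Lemma \ref{score:lem}, applied to the uniform law, the differentials of the $\Phi_h$ span each cotangent space.

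The $\Phi_h$ also separate the points of $\Gamma^*$. Indeed, their values at $\gamma=[P]$ determine the zero set $N=G\gamma_P(\R)$ of $\rho(\cdot,\gamma)$. By Lemma \ref{bilip:lem}, after a time shift $N$ is a manifold near $x$ with tangent space $\g x\oplus\R v$. A horizontal great circle in $N$ through $x$ therefore has velocity $\pm v$, so $N$ determines $\gamma$. By compactness, some $\Phi=(\Phi_{f_1},\ldots,\Phi_{f_r})$ is injective and immersive on $\Gamma_0$.

The function $M(a)=\min_\Gamma(F+a^T\Phi)$ is concave and Lipschitz on $\R^r$. By Alexandrov's theorem it is twice differentiable almost everywhere. So for almost every $a$ there are $y\in\R^r$ and $L>0$ such that, for all $\gamma\in\Gamma$ and $u\in\R^r$,
$$F(\gamma)+(a+u)^T\Phi(\gamma)\geq M(a+u)\geq M(a)+u^Ty-L|u|^2\,.$$
The choice $u=(y-\Phi(\gamma))/(2L)$ gives
$$F(\gamma)+a^T\Phi(\gamma)-M(a)\geq|\Phi(\gamma)-y|^2/(4L)\,.$$
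For small $a$ all minimizers lie in $\Gamma_0$. Hence there is only one, and the Fr\'echet function grows quadratically around it. By Theorem \ref{exp:th}, $A$ is positive definite.
\end{proof}

\section{Discussion}\label{Disc:scn}

A nondegenerate Gaussian landmark model induces a smooth positive density on the pre-shape sphere. Theorems \ref{stab:th} and \ref{exp:th} apply to every such model, in particular to three-dimensional shapes. Only uniqueness and nondegeneracy remain to be assumed for asymptotic normality, as in Euclidean principal component analysis. The matrix $J$ is positive semidefinite, so whenever it is nonzero the expected Hessian of the loss overstates $A$.

Three questions are not settled here. We do not know how far the H\"older condition can be weakened for $m\geq3$. We do not identify the limit law for singular $A$, for which one would need higher order information on $F$ as in Eltzner and Huckemann (2019) or Nakabayashi (2026). Finally, we have not treated the second scenario of Huckemann (2011), the Ziezold mean of random geodesics.

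\appendix

\section{Manifold Stability}\label{stab:app}

\begin{Lem}\label{thin:lem}
Let $P\in O^H$ and let $Z\subset V$ be a semialgebraic cone. Suppose that for all but finitely many $t$ modulo $2\pi$ there is $j_t\in V\setminus T_t$ such that $p\perp gj_t$ whenever $p\in Z$ has a maximizer $\kappa_{g,t}$. Then $\dim(Z\cap S)\leq d-2$.
\end{Lem}

\begin{proof}
Consider the semialgebraic set of triples $(e^{it},q,p)$ with $q\in G\gamma_P(t)$, $p\in Z$ and $\ip pq=c(p,P)$. For fixed $t$, the point $q=g\gamma_P(t)$ ranges over a set of dimension $\dim T_t-1$, by horizontality. For fixed $(t,q)$ we have $p\in(gT_t)^\perp$ by (\ref{crit:eq}). So the fibre over $t$ has dimension at most $d-1$, and at most $d-2$ if $j_t$ exists. The set of triples, and with it $Z$, has dimension at most $d-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stab:th}]
Let $Z_P$ be the cone of those $p\in V$ for which, for each admissible $U$, the number $\ip p{\kappa U}$ is the same for all maximizers $\kappa$. This condition is semialgebraic in $(p,P)$. It suffices to check it for finitely many $U$ spanning the admissible vectors. By Lemma \ref{key:lem}, if $[P]$ is a GPC then $X\in Z_P$ almost surely. We show that Lemma \ref{thin:lem} applies to $Z_P$ for every singular $P$.

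\emph{Type (a).} Let $g_0\neq I$ fix $x$ and $v$. There is a column vector $e$ with $e^Tx=e^Tv=0$ and $e':=g_0e-e\neq0$. Then also $e'^Tx=e'^Tv=0$. Consider a time outside the finite set of Lemma \ref{basic:lem}(ii) and shift it to $0$, so that the column space of $x$ contains that of $v$. Since $\operatorname{rank}x\leq m-1<k-1$, there is a row $a\neq0$ with $xa^T=0$. Choose a row $b$ with $xb^T=va^T$, and put $U=(ea,eb)$.

The matrix $(x+\epsilon ea)(v+\epsilon eb)^T$ is symmetric, and the pair $P+\epsilon U$ is orthonormal up to $O(\epsilon^2)$. Gram--Schmidt orthonormalization preserves the symmetry, so $U$ is admissible. If $\kappa_{g,0}$ is a maximizer for $p\in Z_P$, so is $\kappa_{gg_0,0}$. Hence $p\perp gj_0$ with $j_0=e'a$. This $j_0$ is nonzero and orthogonal to $\g x$ and to $v$, so $j_0\notin T_0$.

\emph{Type (b).} After a shift, $g_0x=x$ and $g_0v=-v$. The matrix $xv^T=vx^T$ is both fixed and negated by $g_0$, so it vanishes. Take unit columns $e_i$, unit rows $a_i$ and singular values $\alpha_i>0$ with
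$$xa_1^T=\alpha_1e_1,\quad e_1^Tx=\alpha_1a_1,\quad va_2^T=\alpha_2e_2,\quad e_2^Tv=\alpha_2a_2\,.$$
The eigenspaces of $g_0$ are orthogonal and $xv^T=0$, so $e_2^Tx$, $e_1^Tv$, $xa_2^T$ and $va_1^T$ all vanish. It follows that $U=(e_2a_1,0)$ is admissible. If $\kappa_{g,t}$ is a maximizer for $p\in Z_P$, so is $\kappa_{gg_0,-t}$. As $g_0e_2=-e_2$, we get $p\perp gj_t$ with $j_t=\cos t\;e_2a_1$. The matrix
$$n_t=\alpha_2\sin t\;e_2a_1+\alpha_1\cos t\;e_1a_2$$
is orthogonal to $x$ and $v$, and for $\xi\in\g$,
$$\ip{n_t}{\xi\gamma_P(t)}=\alpha_1\alpha_2\sin t\cos t\,(e_2^T\xi e_1+e_1^T\xi e_2)=0\,.$$
Thus $n_t\perp T_t$, while $\ip{n_t}{j_t}=\alpha_2\sin t\cos t$. So $j_t\notin T_t$ unless $t\in\frac\pi2\mathbb Z$.

In both cases $\dim(Z_P\cap S)\leq d-2$, which proves the first assertion. Now apply Lemma \ref{key:lem} to the empirical law. If a sample GPC is singular, then $(X_1,\ldots,X_n)$ lies in the union of the sets $(Z_P\cap S)^n$ over all singular $P$. This union is semialgebraic of dimension less than $2d+n(d-2)$. For $n\geq2d$ it is a null set of $S^n$.
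\end{proof}

Where the maximizer $\kappa$ is unique, the derivative of $\rho(p,\cdot)^2$ in a tangent direction $U$ is $-w(p)\ip p{\kappa U}$. The next lemma therefore says that the gradient is not confined to a hyperplane of $\R^D$.

\begin{Lem}\label{score:lem}
Let $P$ be regular, $U$ tangent to $O^H$ at $P$, and $X$ spread. If almost surely $\ip X{\kappa U}=0$ for all maximizers $\kappa$, then $U$ is tangent to the $G\times O(2)$-orbit of $P$.
\end{Lem}

\begin{proof}
By Lemma \ref{thin:lem} with $j_t=\gamma_U(t)$, we have $\gamma_U(t)\in T_t$ for infinitely many $t$ modulo $2\pi$. This condition is semialgebraic, so it holds on an interval. By Lemma \ref{basic:lem}(ii) and regularity we may assume that $\xi\mapsto\xi\gamma_P(t)$ is injective on $\g$ for these $t$, and that the interval is a neighbourhood of $0$. Then
$$\gamma_U(t)=\xi(t)\gamma_P(t)+s(t)\dot\gamma_P(t)$$
with smooth $\xi(t)\in\g$ and $s(t)\in\R$. Subtracting from $U$ a vector tangent to the orbit, we arrange $\xi(0)=0$ and $s(0)=0$. Then $U=(0,\dot\xi(0)x+\dot s(0)v)$. Orthogonality to the vectors (\ref{normals:eq}) forces $U=0$.
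\end{proof}

\section{Proof of Theorem \ref{exp:th}}\label{exp:app}

\paragraph{Reduction to one limit}
Choose a semialgebraic maximizer $\kappa(p)$ at $P$, constant along rays, and put
$$R(p,W)=c(p,P+W)-\ip p{\kappa(p)(P+W)}\,.$$
This function is convex in $W$, and $0\leq R(p,\epsilon U)\leq\Delta_\epsilon(p,U)$. We shall prove that $\Cut(\gamma^*)$ has probability zero and that, for every tangent vector $U$ at $P$,
\begin{equation}\label{limit:eq}
\lim_{\epsilon\downarrow0}\frac{2}{\epsilon^2}\E\big(wR(X,\epsilon U)\big)=\E\big(w\,\partial_U^2c(X,P)\big)+\int_{\mathcal M}\frac{\ip p{(\kappa_1-\kappa_2)U}^2}{\|\kappa_1P-\kappa_2P\|}\,wf\,d\mathcal H^{d-2}.
\end{equation}

This implies the theorem as follows. Both terms on the right are nonnegative, hence finite by Lemma \ref{key:lem}. So $J$ is finite, and the positive semidefinite form $\partial^2c(X,P)$ on the tangent space is integrable. All other terms in the Hessian of $\rho^2=\ell(c)$ are bounded. By convexity the convergence in (\ref{limit:eq}) is locally uniform in $U$.

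Now write $W=P(\theta)-P=U+O(|\theta|^2)$, with $U$ tangent and linear in $\theta$. The Lipschitz constant of $R(p,\cdot)$ on a ball around $0$ is at most the supremum of $\|\kappa'-\kappa(p)\|$ over the maximizers $\kappa'$ at the corresponding points near $P$. This is at most $2$, and for $p\notin\Cut(\gamma^*)$ it tends to zero with the radius. By dominated convergence, $\E|R(X,W)-R(X,U)|=o(|\theta|^2)$ and $\E R(X,W)=o(|\theta|)$. Taylor's formula for $\ell$ then gives
\begin{align*}
F(\phi^{-1}(\theta))-F(\gamma^*)={}&-\E\big(w\ip X{\kappa(X)W}\big)+\tfrac12\E\big(\ell''(c)\ip X{\kappa(X)U}^2\big)\\
&-\E\big(wR(X,U)\big)+o(|\theta|^2)\,.
\end{align*}
Insert (\ref{limit:eq}) and expand $W$ to second order. By the chain rule the right side is $\theta^T\E\grad_\theta\rho^2+\frac12\theta^TA\theta+o(|\theta|^2)$. The linear term vanishes by minimality.

\paragraph{The planar case}
Identify $V$ with the complex row vectors $\mathbb C^{k-1}$. Then $O^H$ is the set of Hermitian orthonormal pairs. From
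$$e^{is}(x\cos t+v\sin t)=\tfrac12e^{i(s-t)}(x+iv)+\tfrac12e^{i(s+t)}(x-iv)$$
we obtain, on all of $V\times V^2$,
$$c(p,P)=|\zeta_+(p,P)|+|\zeta_-(p,P)|\,,\qquad\zeta_\pm(p,P)=\tfrac12\,p\,(x\pm iv)^*\,.$$
Hence $\Cut(\gamma^*)=\{\zeta_+\zeta_-=0\}$. Each of its points has infinitely many maximizers, so $\mathcal M=\emptyset$.

Let $u=(x+iv)/\sqrt2$, and let $y_1,\ldots,y_{k-2}$ be an orthonormal basis of its Hermitian complement. For each $y\in\{y_j,iy_j\}$ choose a skew Hermitian $\Xi$ with $u\Xi=y$. Then $U_y=(x\Xi,v\Xi)$ is tangent and $\zeta_+(p,U_y)=py^*/\sqrt2$. At $\zeta\neq0$, the second derivative of $|\cdot|$ in the direction $\eta$ is $(\operatorname{Im}\bar\zeta\eta)^2/|\zeta|^3$. At $\zeta=0$ its second difference is $2\epsilon|\eta|$. Therefore, for $p\in S$,
$$\liminf_{\epsilon\downarrow0}\epsilon^{-2}\sum_y\Delta_\epsilon(p,U_y)\geq\frac{\sum_j|py_j^*|^2}{2|\zeta_+(p,P)|}=\frac{\frac12-|\zeta_+(p,P)|^2}{|\zeta_+(p,P)|}\in[0,\infty]\,.$$
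The same applies to $\zeta_-$. By Lemma \ref{key:lem} and Fatou's lemma,
$$\E|\zeta_\pm(X,P)|^{-1}<\infty\,.$$
In particular $\Cut(\gamma^*)$ has probability zero. Moreover, $2|\zeta||\zeta+\eta|\leq|\zeta|^2+|\zeta+\eta|^2$ gives
$$0\leq|\zeta+\eta|-|\zeta|-\operatorname{Re}(\bar\zeta\eta)/|\zeta|\leq|\eta|^2/(2|\zeta|)\,.$$
So $\epsilon^{-2}R(X,\epsilon U)\leq C(|\zeta_+|^{-1}+|\zeta_-|^{-1})$, and dominated convergence proves (\ref{limit:eq}) under (H1).

\paragraph{The pre-shapes over a regular geodesic}
The next three lemmas hold for every regular $P$. Let $H_t\subset G$ be the isotropy group of $\gamma_P(t)$. Call $t$, and every $\kappa_{g,t}$, \emph{exceptional} if $H_t\neq\{I\}$. There are two kinds. At a \emph{conical} time, $\gamma_P(t)$ has rank at most $m-2$ and $H_t$ contains a circle group. At a \emph{crossing} time, the rank is $m-1$, $m$ is odd, and $H_t=\{I,\sigma\}$ with a reflection $\sigma$. Unless $t$ is conical, the map $\kappa\mapsto\kappa P$ is an immersion at $\kappa_{g,t}$, by horizontality. Let $\tau(t)$ be the minimum of $1$ and the distance from $t$ to the exceptional times.

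\begin{Lem}\label{bilip:lem}
There are finitely many exceptional times modulo $\pi$. Write any two elements of $K$ as $\kappa=\kappa_{g,t}$ and $\kappa'=\kappa_{g',t'}$ with $|t-t'|\leq\pi/2$, and let $r=\|\kappa P-\kappa'P\|$. Then
$$|t-t'|\leq Cr\qquad\mbox{and}\qquad\max(\tau(t),r)\,\|\kappa-\kappa'\|\leq Cr\,.$$
\end{Lem}

\begin{proof}
As (b) fails, $\|(h-I)\gamma_P(s)\|^2+\|(h+I)\dot\gamma_P(s)\|^2$ has a positive minimum over $h\in G$ and $s\in\R$. Lemma \ref{basic:lem}(i) with $u=(t-t')/2$ gives the first inequality.

As (a) fails, $h\mapsto(hx,hv)$ is an embedding of $G$. Applying Lemma \ref{basic:lem}(ii) to the rows of $h-I$, we get
$$|t-t_0|\,\|h-I\|\leq C\|(h-I)\gamma_P(t)\|\qquad(h\in G)$$
for $t$ near any given $t_0$. So the exceptional times do not accumulate. If $t_0$ is not exceptional, $h\mapsto h\gamma_P(t_0)$ is an embedding and the factor $|t-t_0|$ can be dropped. By compactness,
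$$\tau(t)\|g-g'\|\leq C\|(g-g')\gamma_P(t)\|\leq C(r+|t-t'|)\leq Cr\,.$$
Hence $\tau(t)\|\kappa-\kappa'\|\leq Cr$. Finally, $\|\kappa-\kappa'\|\leq2$.
\end{proof}

\begin{Lem}\label{Y:lem}
Let $0$ be an exceptional time, and put $\nu=3$ if it is conical and $\nu=2$ if it is a crossing. Let $Y_s$ be the set of $p\in V$ with $\|p\|\leq3$ that have a maximizer $\kappa_{g,t}$ with $|t|\leq s$. There is a semialgebraic set of codimension at least $\nu$ from which all points of $Y_s$ have distance at most $Cs$, for $0\leq s\leq1$.
\end{Lem}

\begin{proof}
The span $L_0$ of $H_0v$ has dimension at least $\nu$. At a crossing this is because $\sigma v\neq\pm v$ by regularity. At a conical time, a circle subgroup of $H_0$ moves $v$, as (a) fails. If the orbit of $v$ lay in a two-dimensional subspace it would contain $-v$, and (b) would hold.

The space $L_0$ is orthogonal to $\g x$, and $L=\g x\oplus L_0$ is $H_0$-invariant. So $gL^\perp$ depends only on $gx$, and
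$$\dim GL^\perp\leq\dim\g x+\dim L^\perp\leq d-\nu\,.$$
Let $p\in Y_s$. By equivariance we may take $g=I$. From (\ref{crit:eq}) we get $|\ip p{\xi x}|\leq Cs\|\xi\|$ for $\xi\in\g$, and $|\ip pv|\leq Cs$. Let $h\in H_0$. If $t\neq0$, comparison with $\kappa_{h,\pm t}$ gives $|\ip p{hv}|\leq|\ip pv|$. If $t=0$, then $\kappa_{h,0}$ is a maximizer and $\ip p{hv}=0$. Thus $p$ is within $Cs$ of $L^\perp$.
\end{proof}

For cut loci of points, a dimension bound like the following is due to Itoh and Tanaka (1998).

\begin{Lem}\label{B:lem}
Let $B\subset V$ be the cone of points that have an exceptional maximizer, a degenerate maximizer, or more than two maximizers. Then $B$ is closed and semialgebraic, and $\dim B\leq d-2$. The set $\Cut([P])\setminus B$ equals $\mathcal M$ and is a smooth hypersurface of $S$. In particular $\Cut([P])$ is a null set.
\end{Lem}

\begin{proof}
Near a point outside $B$, the implicit function theorem continues its one or two maximizers to smooth, nondegenerate, nonexceptional local maximizers, and by compactness there are no other global ones. So $B$ is closed. If there are two, their values $c_1,c_2$ have gradients $\kappa_1P$ and $\kappa_2P$ in $p$. These differ by Lemma \ref{bilip:lem}, so the cone $\{c_1=c_2\}$ is locally a hypersurface. An exceptional maximizer is accompanied by another one with the same $\kappa P$, so $\mathcal M\cap B=\emptyset$. This gives the description of $\mathcal M$.

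Points with an exceptional maximizer have codimension at least two, by Lemma \ref{Y:lem} with $s=0$. Suppose that the rest of $B$ has dimension at least $d-1$. Then it contains a smooth hypersurface $\mathcal S$ of $V$ that carries either three distinct smooth selections of maximizers, or one smooth selection of degenerate maximizers, all nonexceptional.

In the first case the points $q_i(p)=\kappa_i(p)P$ are distinct. Differentiating $\ip p{q_1(p)}=\ip p{q_i(p)}$ along $\mathcal S$ and using (\ref{crit:eq}) gives $q_1-q_i\perp T_p\mathcal S$. So three distinct points of a sphere are collinear, which is impossible.

In the second case take local coordinates $y$ on $K$. Write $q(y)$ for the immersion $\kappa\mapsto\kappa P$, put $h(p,y)=\ip p{q(y)}$, and let $y(p)$ be the selection. Fix $p\in\mathcal S$ and $0\neq e\in\ker h_{yy}$. Differentiating $h_y(p,y(p))=0$ in a direction $\dot p\in T_p\mathcal S$ gives
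$$\ip{\dot p}{dq(\cdot)}+h_{yy}(\dot y,\cdot)=0\,.$$
Inserting $e$ shows that $T_p\mathcal S=dq(e)^\perp$. This space contains $q$, because $\|q\|\equiv1$. For $\dot p=q$ the same equation shows that $\dot y\in\ker h_{yy}$. At a maximum the cubic form $h_{yyy}$ vanishes on $\ker h_{yy}$, so $h_{yyy}(\dot y,e,e)=0$ by polarization. The function $h_{yy}(e,e)$ is nonpositive on $\mathcal S$ and zero at $p$, so its derivative in the direction $q$ vanishes:
$$0=\ip q{d^2q(e,e)}+h_{yyy}(\dot y,e,e)=-\|dq(e)\|^2\,.$$
This contradicts the injectivity of $dq$.
\end{proof}

\paragraph{A volume estimate}
The next lemma bounds how far a maximizer can move on average. It rests on the Minty--Moreau parametrization of a subdifferential, in the spirit of the Steiner formulas of Colesanti and Hug (2000).

\begin{Lem}\label{vol:lem}
Let $N\subset V$ be compact, $E\subset V$ a bounded Borel set, and $\eta,\lambda,\bar r>0$. Let $q,q':E\to N$ be Borel maps such that $q(p)$ maximizes $\ip p\cdot$ on $N$ and
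$$r(p):=\|q(p)-q'(p)\|\leq\bar r\,,\qquad\ip p{q(p)-q'(p)}\leq\eta\,r(p)\,.$$
If $\Omega$ is the open $(\lambda\bar r+\eta)$-neighbourhood of $\{p+\lambda q(p):p\in E\}$, then
$$\int_Er(p)\,dp\leq4\cdot3^d\,\frac\eta\lambda\,\vol\Omega\,.$$
\end{Lem}

\begin{proof}
Let $\Psi$ be the identity minus the nearest point projection onto $\lambda\operatorname{conv}N$. This map is $1$-Lipschitz. Its fibre over $p$ is the nonempty convex set of all $p+\lambda q$ with $q$ maximizing $\ip p\cdot$ on $\operatorname{conv}N$. Hence the preimage of a segment is compact and connected.

Fix $p\in E$ with $r>0$. Put $u=(q'-q)/r$ and $\tilde p=p+2\eta u$, and let $\tilde q\in N$ maximize $\ip{\tilde p}\cdot$. Then
$$2\eta\ip u{\tilde q-q}\geq\ip{\tilde p}{\tilde q-q}\geq\ip{\tilde p}{q'-q}\geq\eta r\,.$$
So the points $p+\lambda q$ and $\tilde p+\lambda\tilde q$ of the connected set $\Psi^{-1}([p,\tilde p])$ are at least $\lambda r/2$ apart. That set therefore contains a point at distance $2j\eta$ from $p+\lambda q$ for each integer $0\leq j\leq\lambda r/(4\eta)$. The open $\eta$-balls around these points are disjoint, lie in $\Omega$, and are mapped by $\Psi$ to within $3\eta$ of $p$. With $v_d$ the volume of the unit ball,
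$$\frac{\lambda r(p)}{4\eta}\,v_d\,\eta^d\leq\vol\{y\in\Omega:\|\Psi(y)-p\|\leq3\eta\}\,.$$
By Fubini's theorem the integral of the right side over $p$ is at most $v_d(3\eta)^d\vol\Omega$.
\end{proof}

\paragraph{Passing to the ambient space}
From now on assume (H2), and fix a tangent vector $U=(U_1,U_2)$. By Lemma \ref{B:lem}, $\Cut(\gamma^*)$ has probability zero. Choose a smooth $\chi:S\to[0,1]$ that equals one near $\Cut(\gamma^*)$ and is supported in the neighbourhood of (H2). On the support of $1-\chi$ we have $2\epsilon^{-2}R(p,\epsilon U)\to\partial_U^2c(p,P)$ uniformly. So it remains to prove (\ref{limit:eq}) with $\chi w$ in place of $w$.

Take a smooth $\chi_0\geq0$ supported in $[1/2,2]$ with $\int\chi_0(s)s^d\,ds=1$, and define the H\"older function
$$\omega(p)=\chi_0(\|p\|)\,(\chi wf)(p/\|p\|)$$
on $V$. Since $R$, $\Delta_\epsilon$ and $c$ are homogeneous of degree one in $p$, polar coordinates turn the claim into
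\begin{equation}\label{ambient:eq}
\frac2{\epsilon^2}\int_V\omega R(p,\epsilon U)\,dp\to\int_V\omega\,\partial_U^2c\,dp+\int_{\R_{>0}\mathcal M}\omega\,\frac{\ip p{(\kappa_1-\kappa_2)U}^2}{\|\kappa_1P-\kappa_2P\|}\,d\mathcal H^{d-1}.
\end{equation}
Likewise, Lemma \ref{key:lem} gives $\int\omega\Delta_\epsilon\,dp=O(\epsilon^2)$.

\paragraph{Crossings}
Separating the two sheets that meet at a crossing can change $F$ by the order $\epsilon^2\log(1/\epsilon)$. The next lemma shows that minimality rules this out.

\begin{Lem}\label{cross:lem}
Let $0$ be a crossing time and $z(p,g)=|\ip p{g(\sigma-I)U_1}|$. There is $\alpha\in(0,1]$ such that
$$\omega(p)\,z(p,g)\leq C|t|^{2\alpha}$$
whenever $|t|\leq\pi/3$ and $\kappa_{g,t}$ is a maximizer for $p$.
\end{Lem}

\begin{proof}
The triples $(p,g,e^{it})$ in question with $\|p\|\leq2$ form a compact semialgebraic set. By \L ojasiewicz's inequality, each is within $C|t|^\beta$ of such a triple with $t=0$. As $\omega z$ is H\"older, it suffices to show that $\omega z=0$ when $t=0$.

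Suppose that $\omega z>0$ at $(p_0,g,1)$. Replacing $X$ by $g^TX$, we may take $g=I$. Replace $p_0$ by $p_0+ux$, with $u>0$ so small that $\omega z$ stays positive. Then
$$\ip{p_0}{x-\kappa P}\geq\tfrac u2\|x-\kappa P\|^2\qquad(\kappa\in K)\,.$$
By Lemma \ref{bilip:lem} the only maximizers for $p_0$ are $\kappa_{g_i,0}$, with $g_1=I$ and $g_2=\sigma$. Both are nondegenerate, since $\kappa\mapsto\kappa P$ is an immersion there.

For $(p,t)$ near $(p_0,0)$, let $\psi_i(p,t)$ be the maximum of $\ip p{h\gamma_P(t)}$ over $h$ near $g_i$. These functions are smooth, with $\partial_t^2\psi_i<0$. Also $\psi_1(p,0)=\psi_2(p,0)$, because $\sigma x=x$. Let $c_i(p)$ be the local maximum of $\psi_i(p,\cdot)$, attained at $t_i(p)$, and let $\kappa_i(p)$ be the corresponding element of $K$. By Taylor's formula $c_i-\psi_i(\cdot,0)=a_it_i^2$ with smooth $a_i>0$. Hence
$$c(p,P)=\max(c_1,c_2)\,,\qquad c_1-c_2=y_1^2-y_2^2\,,\qquad y_i=\sqrt{a_i}\,t_i\,.$$

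At $p_0$ the function $y_i$ vanishes, and its differential is a positive multiple of that of $\partial_t\psi_i(\cdot,0)$. For $p\in(\g x)^\perp$ near $p_0$ the maximum defining $\psi_i(p,0)$ stays at $g_i$, so $\partial_t\psi_i(p,0)=\ip p{g_iv}$. The vectors $v$ and $\sigma v$ lie in $(\g x)^\perp$ and are linearly independent. So $y_1,y_2$ are part of a coordinate system at $p_0$. Consequently, in a fixed neighbourhood of $p_0$, the set $\{|c_1-c_2|\leq\delta\}$ has volume at least $C^{-1}\delta\log(1/\delta)$ for small $\delta$.

Testing $c(p,P\pm\epsilon U)$ with $\kappa_1(p)$ and $\kappa_2(p)$, in the better order, gives
$$\Delta_\epsilon(p,U)\geq\epsilon\,|\ip p{(\kappa_1(p)-\kappa_2(p))U}|-|c_1-c_2|\,.$$
At $p_0$ the coefficient of $\epsilon$ is $z(p_0,I)>0$. Therefore $\int\omega\Delta_\epsilon\,dp\geq C^{-1}\epsilon^2\log(1/\epsilon)$ for small $\epsilon$, a contradiction.
\end{proof}

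\paragraph{No contribution from $B$}
Let $B^\delta$ be the $\delta$-neighbourhood of $B$. We claim that
\begin{equation}\label{negligible:eq}
\lim_{\delta\downarrow0}\ \limsup_{\epsilon\downarrow0}\ \epsilon^{-2}\int_{B^\delta}\omega R(p,\epsilon U)\,dp=0\,.
\end{equation}
All sets below are subsets of the support of $\omega$. Write $\kappa=\kappa(p)=\kappa_{g,t}$, let $\kappa'=\kappa_{g',t'}$ be a Borel maximizer for $p$ at $P+\epsilon U$, with $|t-t'|\leq\pi/2$, and put
$$q=\kappa P,\quad q'=\kappa'P,\quad r=\|q-q'\|,\quad\beta=\ip p{(\kappa'-\kappa)U},\quad\mu=\max(\tau(t),r)\,.$$
Then $R=\epsilon\beta-\ip p{q-q'}$, and both $R$ and $\ip p{q-q'}$ are nonnegative. Hence both are at most $\epsilon\beta$. If $\beta\leq Lr$ and $r\leq\bar r$ on a set $E$, Lemma \ref{vol:lem} with $N=KP$ and $\eta=L\epsilon$ gives
\begin{equation}\label{Rbound:eq}
\int_ER\,dp\leq C\,L^2\epsilon^2\lambda^{-1}\vol\Omega\,.
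\end{equation}
By Lemma \ref{bilip:lem} we always have $\mu\beta\leq Cr$.

Fix a small $s_0>0$, and let $\epsilon<s_0^2$. The constants below do not depend on $s_0$, $\epsilon$ or $\delta$. If $\mu\leq s_0$, then $t$ is close to an exceptional time. We treat these times, modulo $\pi$, one by one, each shifted to $0$. Consider the scales $s=2^{-j}s_0\geq\sqrt\epsilon$, and let $s_*<2\sqrt\epsilon$ be the smallest. The set $\{\mu\leq s_0\}$ is covered by $\{\mu\leq s_*\}$ and the sets $E_s=\{s/2<\mu\leq s\}$.

If $\mu\leq s$, then $p\in Y_s$. Also $p+q\in Y_s$, because $\kappa$ is a maximizer for $q$ as well as for $p$. Take $\lambda=1$ and $\bar r=s$ in (\ref{Rbound:eq}). If $L\leq C/s$, then $L\epsilon\leq Cs$, and Lemma \ref{Y:lem} gives $\vol\Omega\leq Cs^\nu$. Thus
\begin{equation}\label{dyadic:eq}
\int_ER\,dp\leq CL^2\epsilon^2s^\nu\qquad\mbox{if }E\subset E_s,\ \beta\leq Lr\mbox{ on }E,\mbox{ and }L\leq C/s\,.
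\end{equation}
The choice $L=C/s$ is always possible.

\emph{Conical times.} Here $\nu=3$, so $E_s$ contributes at most $C\epsilon^2s$ to $\int\omega R$. The set $\{\mu\leq s_*\}$ has volume at most $Cs_*^3$, and $R\leq C\epsilon$. It contributes at most $C\epsilon^2s_*$.

\emph{Crossing times.} Here $\nu=2$. If $\mu\leq s$, then $|t'|\leq Cs$ and $\|gx-g'x\|\leq Cs$. So $g'$ is within $Cs$ of $g$ or of $g\sigma$. In the first case $\|\kappa-\kappa'\|\leq Cr$ for small $s_0$, because the equivariant map $\kappa\mapsto\kappa P$ is an immersion at $\kappa_{I,0}$. Then $\beta\leq Cr$. In the second case $\beta\leq z+Cs$, where $z=z(p,g)$. Moreover $\|\kappa-\kappa'\|$ is then bounded below, so $\mu\leq Cr$ by Lemma \ref{bilip:lem}. In both cases
$$\beta\leq C(z+s)\ \mbox{ on }\{\mu\leq s\}\,,\qquad\beta\leq C(z+s)\,r/s\ \mbox{ on }E_s\,.$$
On $E_s\cap\{z>s^\alpha\}$ we have $\omega\leq Cs^\alpha$ by Lemma \ref{cross:lem}, and we use (\ref{dyadic:eq}) with $L=C/s$. On $E_s\cap\{z\leq s^\alpha\}$ we use it with $L=Cs^{\alpha-1}$. Together, $E_s$ contributes at most $C\epsilon^2s^\alpha$. On $\{\mu\leq s_*\}$ we have $\omega R\leq\epsilon\omega\beta\leq C\epsilon s_*^\alpha$, and this set has volume at most $Cs_*^2$. It contributes at most $C\epsilon^2s_*^\alpha$.

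Summing over the scales and the exceptional times gives, for some $\alpha>0$,
$$\int_{\{\mu\leq s_0\}}\omega R\,dp\leq C\epsilon^2s_0^\alpha\,.$$
On $B^\delta\cap\{\mu>s_0\}$ use (\ref{Rbound:eq}) with $L=C/s_0$, $\bar r=2$ and $\lambda=\delta\leq1$. Once $L\epsilon\leq\delta$, the set $\Omega$ lies in a fixed bounded part of $B^{4\delta}$, so $\vol\Omega\leq C\delta^2$ by Lemma \ref{B:lem}. The upper limit in (\ref{negligible:eq}) is therefore at most $C(s_0^\alpha+\delta s_0^{-2})$. Letting first $\delta$ and then $s_0$ tend to zero proves (\ref{negligible:eq}).

\paragraph{The limit away from $B$}
We prove (\ref{ambient:eq}) with $\omega$ replaced by a continuous function $\tilde\omega$ supported in a small neighbourhood of a point $p_0\notin B$. If $p_0$ has one maximizer, then $c$ is smooth near $(p_0,P)$ and the claim is Taylor's formula.

If $p_0$ has two maximizers, then $c=\max(c_1,c_2)$ near $(p_0,P)$ with smooth $c_i$. Write
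$$(c_1-c_2)(p,P+\epsilon U)=h(p)+\epsilon b_U(p)+O(\epsilon^2)\,.$$
Here $b_U=\ip p{(\kappa_1-\kappa_2)U}$ and $\grad h=\kappa_1P-\kappa_2P\neq0$. Uniformly on $\{h\neq0\}$,
$$R(p,\epsilon U)=\tfrac12\epsilon^2\partial_U^2c(p,P)+O(\epsilon^3)+\Big(-\operatorname{sign}(h)\big(h+\epsilon b_U+O(\epsilon^2)\big)\Big)_+\,.$$
The last term is supported in $\{|h|\leq C\epsilon\}$. Take $h$ as a coordinate and substitute $h=\epsilon y$. Since $\int_\R(-\operatorname{sign}(y)(y+b))_+\,dy=b^2/2$, the integral of this term against $\tilde\omega$ is
$$\frac{\epsilon^2}2\int_{\{h=0\}}\frac{\tilde\omega\,b_U^2}{\|\grad h\|}\,d\mathcal H^{d-1}+o(\epsilon^2)\,,$$
as required.

By a partition of unity, (\ref{ambient:eq}) holds for $\omega\chi_\delta$, where $\chi_\delta:V\to[0,1]$ is continuous, vanishes near $B$ and equals one outside $B^\delta$. Let $\chi_\delta$ increase to the indicator of $V\setminus B$ as $\delta\downarrow0$. Monotone convergence on the right of (\ref{ambient:eq}), and (\ref{negligible:eq}) on the left, give (\ref{ambient:eq}) for $\omega$. This proves (\ref{limit:eq}) under (H2), and with it Theorem \ref{exp:th}.\qed

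\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bhattacharya, R., Lin, L., 2017. Omnibus CLTs for Fr\'echet means and nonparametric inference on non-Euclidean spaces. Proc. Amer. Math. Soc. 145, 413--428.
\item Bochnak, J., Coste, M., Roy, M.-F., 1998. Real Algebraic Geometry. Springer.
\item Colesanti, A., Hug, D., 2000. Steiner type formulae and weighted measures of singularities for semi-convex functions. Trans. Amer. Math. Soc. 352, 3239--3263.
\item Eltzner, B., Huckemann, S., 2019. A smeary central limit theorem for manifolds with application to high-dimensional spheres. Ann. Statist. 47, 3360--3381.
\item Hotz, T., Le, H., Wood, A.\,T.\,A., 2024. Central limit theorem for intrinsic Fr\'echet means in smooth compact Riemannian manifolds. Probab. Theory Related Fields 189. arXiv:2210.17191.
\item Huckemann, S., 2011. Intrinsic inference on the mean geodesic of planar shapes and tree discrimination by leaf growth. Ann. Statist. 39, 1098--1124. Numbering as in arXiv:1009.3203.
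\item Huckemann, S., 2012. On the meaning of mean shape: manifold stability, locus and the two sample test. Ann. Inst. Statist. Math. 64, 1227--1259.
\item Huckemann, S., Eltzner, B., 2018. Backward nested descriptors asymptotics with inference on stem cell differentiation. Ann. Statist. 46, 1994--2019.
\item Huckemann, S., Hotz, T., Munk, A., 2010. Intrinsic shape analysis: geodesic PCA for Riemannian manifolds modulo isometric Lie group actions (with discussion). Statist. Sinica 20, 1--100.
\item Itoh, J., Tanaka, M., 1998. The dimension of a cut locus on a smooth Riemannian manifold. Tohoku Math. J. 50, 571--575.
\item Le, H., Barden, D., 2014. On the measure of the cut locus of a Fr\'echet mean. Bull. Lond. Math. Soc. 46, 698--708.
\item Lytchak, A., Huckemann, S., 2025. Zero probability of the cut locus of a Fr\'echet mean on a Riemannian manifold. arXiv:2508.00747.
\item Nakabayashi, Y., 2026. Gaussian fluctuations of the gradient of the Fr\'echet function and nonstandard asymptotics of sample Fr\'echet means. arXiv:2610.28301.
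\item Pal, S., 2026. A note on the cut-locus-corrected Fr\'echet mean central limit theorem. arXiv:2611.07956.
\item Pollard, D., 1982. A central limit theorem for $k$-means clustering. Ann. Probab. 10, 919--926.
\item van der Vaart, A.\,W., 1998. Asymptotic Statistics. Cambridge University Press.
\item Yomdin, Y., Comte, G., 2004. Tame Geometry with Application in Smooth Analysis. Lecture Notes in Math. 1834, Springer.
\end{list}

\end{document}
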